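# Width-Independent Bounds for the Fisher Information Matrix of Irreducible Deep Perceptrons with erf or GELU Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix of a sigmoidal perceptron is singular when a hidden neuron is constant, copies another neuron up to sign, or has no outgoing connection. We consider error-function networks of fixed depth whose hidden layers have bounded spectral norms and bounded mean potentials. We prove that, if the neurons keep a fixed distance from the first two cases, the Fisher information matrix in mean-centered coordinates is equivalent to an explicit block-diagonal Kronecker matrix. The factors in this equivalence do not depend on any width. The weight matrices need not be random or of full row rank, and layers may expand. The input density must satisfy a logarithmic Sobolev inequality, and its logarithm must have a bounded Hessian. The same result holds for GELU neurons. For error-function networks of comparable widths whose outgoing weight vectors have norms of order one, the separation of the neurons is necessary and sufficient for a bounded Cramér-Rao bound on the weights. The constants come from compactness and are not explicit.

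## 1 Introduction

The inverse of the Fisher information matrix determines both the natural gradient [1] and the Cramér-Rao lower bound. Yang and Amari [18] computed this inverse for a perceptron with one hidden layer and Gaussian input. Their scheme uses the basis dual to the weight vectors. It therefore needs linearly independent weight vectors, and it is fast when there are few of them. In this paper, we ask what survives when the network is deep, every layer is wide, and a layer may have more neurons than inputs.

For one sigmoidal hidden layer, Fukumizu [8] proved that the matrix is singular exactly at the reducible networks. These singularities are associated with plateaus in learning [3]. Fefferman [7] and Vlačić and Bölcskei [17] proved identifiability theorems for deep tanh networks by analytic continuation, and Grohs and Trödler [9] study the rank question for tanh networks. Nonsingularity does not, however, bound the inverse. In a wide network, many neurons might almost cancel although no two of them are close.

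Quantitative results have needed further structure. Zhong et al. [19] treat one hidden layer with linearly independent weights, and their lower bound can be exponentially small in the width. Pennington and Worah [16] find the limiting spectrum for one random hidden layer. Amari, Karakida and Oizumi [2] give an entrywise approximation for random deep networks and point out that it does not control the inverse. The Kronecker-factored approximation K-FAC [15] has been justified in function space at infinite width [13]. We know of no published bound for deep networks that is uniform in the widths and needs only bounded norms and separated neurons.

We prove such a bound for erf and GELU networks of fixed depth, under the assumptions of Section 2.3. Collective cancellation does not occur, and one small matrix per layer controls the whole Fisher information matrix, including the blocks between layers. The proof reduces an approximate cancellation to an exact identity among countably many entire functions, and excludes that identity by comparing their growth.

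Section 2 describes the model. Section 3 gives a quantitative independence theorem for the neurons. In Section 4, this theorem yields the representation of the Fisher information matrix, the Cramér-Rao bound with its converse, and a natural gradient algorithm for threshold-free erf networks. The longer proofs are in the Appendix.

## 2 Deep Perceptrons and Their Fisher Information

### 2.1 Model of a stochastic deep perceptron

Consider a network with $L$ hidden layers:

$$h^0=x,\qquad z^l=W^lh^{l-1}+\beta^l,\qquad h^l=\varphi(z^l),\qquad f=z^{L+1}. \tag{1}$$

Layer $l$ has width $m_l$, and $m_{L+1}=1$. We observe $x$ and the output $f$ corrupted by independent $N(0,\sigma^2)$ noise. Let $\gamma$ and $\Phi$ be the standard Gaussian density and distribution function. The activation acts componentwise and is either

$$\varphi(z)=2\Phi(z)-1\quad\text{(erf)}\qquad\text{or}\qquad\varphi(z)=z\Phi(z)\quad\text{(GELU)}.$$

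We write $a\in l$ when neuron $a$ lies in layer $l$. Its incoming weight vector $w_a$ is a row of $W^l$, its outgoing weight vector is a column of $W^{l+1}$, and its mean potential is $\mu_a=Ez_a$. Put

$$d^l=\varphi'(z^l),\qquad \delta^l=\frac{\partial f}{\partial z^l},\qquad S_l=E[\delta^l\delta^{lT}],\qquad s_a=E\delta_a^2 .$$

The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The spectral norm is $\|\cdot\|$, the componentwise product is $\odot$, and $\nabla$ is the gradient in $x$.

### 2.2 Fisher information matrix

Let $\dot\theta=(V^l,\dot\beta^l)_l$ be a variation of the weights and thresholds. The potentials vary by

$$\dot z^l=W^l(d^{l-1}\odot\dot z^{l-1})+V^lh^{l-1}+\dot\beta^l, \tag{2}$$

where the first term is absent for $l=1$. The Fisher information matrix is $G=A/\sigma^2$, where

$$\dot\theta^TA\dot\theta=E\dot f^2,\qquad \dot f=\dot z^{L+1}.$$

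Given the weights, the thresholds and the mean potentials determine each other layer by layer. We use $(W^l,\mu^l)_l$ as coordinates, so that $\dot\mu_a=E\dot z_a$. This choice does not affect the block of $G^{-1}$ that belongs to the weights.

### 2.3 Irreducible networks

Define the *separation* of the network by

$$\tau=\min\bigl\{\,|w_a|,\ |(w_a,\mu_a)\pm(w_b,\mu_b)|\,\bigr\}.$$

Here $a$ ranges over the hidden neurons, and $b$ over the other neurons of the same layer. For a fixed $\kappa\ge1$, we use three assumptions.

**(A1)** The input has density $e^{-U}$ with $U\in C^2$ and $\|\nabla^2U\|\le\kappa$. It satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\kappa E|\nabla g|^2$.

**(A2)** $\|W^l\|\le\kappa$ for $l\le L$, and $|\mu_a|\le\kappa$ for every hidden neuron.

**(A3)** $\tau\ge1/\kappa$.

These assumptions hold throughout, unless stated otherwise. They do not restrict the output layer. Constants $c,C>0$ depend only on $\kappa$ and $L$, unless further dependence is indicated. We write $X\asymp Y$ for $cY\le X\le CY$, also for quadratic forms.

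Assumption (A1) implies the Poincaré inequality $\operatorname{Var}g\le\kappa E|\nabla g|^2$. It also implies Herbst's bound $Ee^{s(g-Eg)}\le e^{\kappa s^2/2}$ for 1-Lipschitz $g$. See [4].

**Remark 1** *The standard Gaussian input satisfies (A1). Assumption (A3) involves only single neurons and pairs. It allows sparse weights, parallel weight vectors, and expansion by any fixed factor when $\kappa$ is large enough.*

## 3 Independence of the Neurons

### 3.1 Polynomials in the activities

The *activities* of layer $0$ are the components of $x$. Those of a hidden layer $l$ are the numbers $\varphi^{(q)}(z_a)$, for $a\in l$ and $q\ge0$.

Let $\Psi$ be a polynomial in the activities, regarded as independent formal variables, with values in a Euclidean space. Denote its gradient in all these variables by $\partial\Psi$, and its gradient in those of layer $l$ by $\partial_l\Psi$. Following Hörmander's measure of the size of a polynomial [12], put

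$$\rho(\Psi)^2=\sum_{k\ge0}|\partial^k\Psi|^2=|\Psi|^2+\sum_{l=0}^L\rho(\partial_l\Psi)^2. \tag{3}$$

We evaluate these quantities at the activities produced by $x$.

The gradient of $\Psi$ in $x$ is again a polynomial. It is $D\Psi=\sum_lD_l\Psi$, where $D_0=\partial_0$ and

$$D_l\Psi=\sum_{a\in l}\nabla z_a\otimes\sum_q\varphi^{(q+1)}(z_a)\frac{\partial\Psi}{\partial\varphi^{(q)}(z_a)},$$

$$\nabla z_a=W^{1T}\operatorname{diag}(d^1)\cdots W^{(l-1)T}\operatorname{diag}(d^{l-1})\,w_a .$$

The operator $D_{\le l}=D_0+\dots+D_l$ differentiates with the activities above layer $l$ held fixed. In the next two lemmas, constants may also depend on the degree of the polynomial and the largest $q$ in it.

**Lemma 1**

*(a) $\rho(D_l\Psi)\le C\rho(\partial_l\Psi)$.*

*(b) $|D^k\Psi-D_{\le l}^k\Psi|\le C_k\sum_{l'>l}\rho(\partial_{l'}\Psi)$.*

*(c) If $\Psi\ne0$ and $\bar\rho=\exp E\log\rho(\Psi)$, then $E(\rho(\Psi)/\bar\rho)^s\le C_s$ for every real $s$.*

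**Lemma 2** *Let $y=(y_a)$ be a polynomial with $E\rho(y)^2\le1$. Its components may be vectors.*

*(a) $E[|\nabla y|^2\,1_{|y|\le\varepsilon}]\le C\varepsilon$.*

*(b) If the events $\Omega_a$ have probabilities at most $\eta<1$, then $\sum_aE[|y_a|^21_{\Omega_a}]\le C/\log(1/\eta)$.*

*(c) $E\max_a|y_a|^2\to0$ uniformly as $\max_aE|y_a|^2\to0$.*

These lemmas are proved in Appendices 1 and 2.

### 3.2 The independence theorem

Call a polynomial *layered* if it involves only the blocks $x,(h^1,d^1),\dots,(h^L,d^L)$ and is affine in each block separately. By (2), $\dot f$ and all $\dot z_a$ are layered. So are the vectors $\delta^l$.

**Theorem 1** *Let $L\ge0$, let $\varphi$ be erf or GELU, and assume (A1)–(A3). For every $\eta>0$ there is $\varepsilon=\varepsilon(\eta,\kappa,L)>0$ such that every nonzero layered polynomial satisfies*

$$\Pr\{|\Psi|\le\varepsilon\rho(\Psi)\}\le\eta .$$

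The proof is in Appendix 5. The theorem resembles the Carbery-Wright inequality [5], although all the variables here are deterministic functions of $x$.

**Corollary 1** *Scalar layered polynomials satisfy*

$$E\Psi^4\le C(E\Psi^2)^2,\qquad E[\Psi_1^2\Psi_2^2]\asymp E\Psi_1^2\,E\Psi_2^2,\qquad \operatorname{Var}\Psi\asymp E|\partial\Psi|^2. \tag{4}$$

*Proof.* By Theorem 1 and Lemma 1(c), $|\Psi|\ge c\bar\rho$ with probability at least $3/4$, while $E\Psi^4\le C\bar\rho^4$. This gives the first two statements and $E\Psi^2\asymp E\rho(\Psi)^2$. Applying the last relation to $\Psi-E\Psi$ gives the lower bound on the variance. The upper bound follows from the Poincaré inequality. Q.E.D.

**Remark 2** *Some restriction on the polynomials is needed. Four separated erf neurons in one layer can satisfy $z_1^2+z_2^2=z_3^2+z_4^2$, and then $d_1d_2=d_3d_4$.*

### 3.3 Two ingredients of the proof

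The first ingredient concerns a neuron whose incoming weights are all small. It will allow us to move this neuron without moving any individual neuron below it.

**Lemma 3** *Suppose that Theorem 1 holds for depth $\ell\ge1$. There is $c_*=c_*(\kappa,\ell)>0$ with the following property. Take any sequence of networks, with deterministic vectors $w\in\mathbb R^{m_\ell}$ such that $1/\kappa\le|w|\le\kappa$ and $\|w\|_\infty\to0$. Take also bounded sequences of deterministic vectors $v^k\in\mathbb R^{m_k}$, $0\le k<\ell$. Then*

$$\Pr\Bigl\{\Bigl|\nabla\Bigl(w\cdot h^\ell+\sum_{k<\ell}v^k\cdot h^k\Bigr)\Bigr|\le c_*\Bigr\}\to0 .$$

The proof is in Appendix 3. It is essential that $c_*$ does not depend on the bound for the $v^k$.

The second ingredient concerns the limit of a sequence of networks, indexed by $\nu$. Limits are taken along a fixed free ultrafilter. Bounded sequences of vectors, modulo null sequences, form a Hilbert space, the ultraproduct. Bounded sequences of matrices and componentwise products pass to this limit. Entire functions that are uniformly bounded on compact sets have an entire limit, whose Taylor coefficients are the limits of theirs.

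A *limit neuron* $a$ is a sequence of neurons of one layer, modulo the ultrafilter. The corresponding coordinate vectors $e_a$ are orthonormal, but they need not span the ultraproduct. We have $\lim\|v_\nu\|_\infty=\sup_a|v_a|$. For a set $I$ of limit neurons, write $v_I=\sum_{a\in I}v_ae_a$.

Fix real points $x_\nu$ and a bounded real direction $u=(u_\nu)$. For complex $t$, put

$$\Delta y(t)=\lim\,[\,y(x_\nu+tu_\nu)-y(x_\nu)\,].$$

This is defined for the vectors $z^l$ and $\varphi^{(q)}(z^l)$, because

$$|\varphi^{(q)}(z+v)-\varphi^{(q)}(z)|\le C_q|v|e^{|v|^2}\qquad(z\in\mathbb R,\ v\in\mathbb C). \tag{5}$$

Write $g_a=\lim\nabla z_a(x_\nu)$. Suppose that $u\cdot g_a=0$ for every hidden limit neuron below a layer $l_0\ge1$. A limit neuron of layer $l_0$ is *driven* if $u\cdot g_a\ne0$. A limit neuron of a higher layer is driven if it receives a nonzero limit weight from a driven neuron.

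Let $M(r,g)=\sup_{|t|\le r}|g(t)|$, with the spectral norm when $g$ is operator-valued. Let $\exp_k$ be the $k$-fold exponential, with $\exp_0(r)=r$ and $\exp_{-1}(r)=\log r$. We say that $g$ has *height at most $k$* if $M(r,g)\le\exp_k(r^C)$ for some $C=C(g)$ and all large $r$.

**Lemma 4** *Let $l=l_0+k\le L$ with $k\ge0$. Suppose that the values $z_a(0)=\lim z_a(x_\nu)$ of the driven neurons up to layer $l$ are finite. Suppose also that $z_a(0)\ne\pm z_b(0)$ for distinct such neurons in one layer. Put $z_a(t)=z_a(0)+\Delta z_a(t)$.*

*(a) The increments of the activity vectors below layer $l$ have height at most $k$.*

*(b) For driven $a\in l$, the functions $1,\varphi(z_a),\varphi'(z_a)$ are linearly independent over the entire functions of height at most $k$.*

*(c) Let $F_0$ be a Hilbert-valued entire function and let $T_0,T_1,T_2$ be operator-valued entire functions, all of height at most $k$. Put*

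$$F=F_0+\sum_{q=0}^2T_q\,\Delta\varphi^{(q)}(z^l),\qquad F_a=\sum_{q=0}^2\varphi^{(q)}(z_a)\,T_qe_a. \tag{6}$$

*If $F\equiv0$, then $F_a\equiv0$ for every driven $a\in l$.*

The proof is in Appendix 4. The use of analytic continuation to identify a network goes back to [7], where poles play the role that growth plays here.

## 4 Inverse of the Fisher Information Matrix

### 4.1 Representation by one small matrix per layer

Define the block-diagonal matrix $K$ by

$$\dot\theta^TK\dot\theta=\sum_{l=1}^{L+1}\Bigl[\operatorname{Tr}(V^{lT}S_lV^l)+\sum_{a\in l}s_a\dot\mu_a^2\Bigr].$$

Its blocks are $S_l\otimes I$ and $\operatorname{diag}(S_l)$. To invert it, one only inverts the matrices $S_l$ and their diagonals.

**Theorem 2** *For erf or GELU networks satisfying (A1)–(A3),*

$$cK\le A\le CK,$$

*where $c,C>0$ depend only on $\kappa$ and $L$.*

*Proof.* Put $\hat\delta^l=W^{(l+1)T}\delta^{l+1}$, so that $\delta^l=d^l\odot\hat\delta^l$. By (2), the formal derivatives of $\dot f$ are

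$$\frac{\partial\dot f}{\partial h^{l-1}}=V^{lT}\delta^l,\qquad \frac{\partial\dot f}{\partial d^l}=\hat\delta^l\odot\dot z^l .$$

By (4), $Ed_a^2\asymp1$ and $s_a\asymp E\hat\delta_a^2$. Using (4) again, we obtain

$$\operatorname{Var}\dot f\asymp\sum_{l=1}^{L+1}\operatorname{Tr}(V^{lT}S_lV^l)+\sum_{l=1}^LZ_l,\qquad Z_l=\sum_{a\in l}s_aE\dot z_a^2. \tag{7}$$

Since $E\dot z_a^2\ge\dot\mu_a^2$ and $E\dot f=\dot\mu^{L+1}$, this proves $A\ge cK$.

For the upper bound, let $J_{ak}=\partial z_a/\partial z^k$ for $a\in l$ and $k\le l\le L$. Apply (7) to the variation $\dot\beta^k=v$, with all weights and other thresholds fixed. Then $\dot f=v\cdot\delta^k$ and $\dot z_a=v\cdot J_{ak}$. Hence

$$\sum_{a\in l}s_aE(v\cdot J_{ak})^2\le C\,v^TS_kv. \tag{8}$$

Next apply (7), for a general variation, to the subnetwork whose output is $z_a$:

$$\operatorname{Var}\dot z_a\le C\sum_{k\le l}E|V^{kT}J_{ak}|^2+C\sum_{k<l}\sum_{b\in k}E(J_{ak})_b^2\;E\dot z_b^2 .$$

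Multiply by $s_a$ and sum over $a\in l$. Use (8) with $v$ a column of $V^k$, and with $v=e_b$. The result is

$$Z_l\le C\,\dot\theta^TK\dot\theta+C\sum_{k<l}Z_k .$$

Induction on $l$ and (7) give $A\le CK$. Q.E.D.

**Remark 3** *For one hidden layer and Gaussian input, $(S_1)_{ij}$ is the coefficient $a_ia_jc_{ij}$ in Lemma 2 of [18]. There it describes variations orthogonal to all weight vectors. Theorem 2 shows that it controls the other weight variations as well, even when no orthogonal direction exists.*

**Remark 4** *By (4), $\operatorname{Cov}(h^l)\asymp I$. For an erf network without thresholds and with symmetric input, all the means vanish. Theorem 2 then says that $A$ is equivalent to the K-FAC matrix $\bigoplus_lS_l\otimes E[h^{l-1}h^{(l-1)T}]$ of [15].*

### 4.2 The Cramér-Rao lower bound and its converse

Let $\lambda$ be the minimum of $E\dot f^2$ subject to $\sum_l|V^l|^2=1$, the threshold variations being free. When $G$ is nonsingular, the Cramér-Rao covariance bound for the weights from $t$ examples has largest eigenvalue $\sigma^2/(t\lambda)$.

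**Theorem 3**

*(a) Consider an erf or GELU network satisfying (A1)–(A3), in which every hidden neuron has a nonzero outgoing weight vector. Then $G$ is nonsingular, and the Cramér-Rao bound for each weight entering neuron $a$ is $\asymp\sigma^2/(ts_a)$. If all outgoing weight vectors of hidden neurons have norm at least $1/\kappa$, then $\lambda\ge c$.*

*(b) Consider an erf network satisfying (A1) and (A2), but not necessarily (A3). Suppose that the outgoing weight vectors of hidden neurons have norms in $[1/\kappa,\kappa]$, and that $m_L\le\kappa m_l$ for $1\le l\le L$. Then*

$$\psi(\tau)\le\lambda\le C\tau^2,$$

*where the function $\psi$ depends only on $\kappa$ and $L$ and is positive for $\tau>0$. Thus, on a family of such networks, the Cramér-Rao bound for the weights is uniformly $O(\sigma^2/t)$ if and only if $\tau$ is bounded away from zero.*

*Proof.* (a) Taking $k=l$ in (8) gives $S_l\ge c\operatorname{diag}(S_l)$. If $o_a$ is the outgoing weight vector of $a\in l$, then

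$$s_a\asymp E\hat\delta_a^2=o_a^TS_{l+1}o_a .$$

Starting from $S_{L+1}=1$, we find that every $S_l$ is positive definite. If all $|o_a|\ge1/\kappa$, we find that $S_l\ge cI$. Moreover, $1/s_a\le(S_l^{-1})_{aa}\le C/s_a$. The claims follow from Theorem 2.

(b) The lower bound is (a), with $\max(\kappa,1/\tau)$ in place of $\kappa$.

For the upper bound, let $\tau$ be attained in layer $l$. If $l<L$, then $|\delta^{l+1}|^2\le Cm_L\le Cm_{l+1}$. Averaging over the unit sphere gives a unit vector $v$ with $E(v\cdot\delta^{l+1})^4\le C$. If $l=L$, take $v=1$.

Suppose $\tau=|(w_a,\mu_a)\pm(w_b,\mu_b)|$. Take $V^{l+1}=v(e_a\pm e_b)^T$, with all other weights and thresholds fixed. Since $\varphi$ is odd and Lipschitz,

$$|\dot f|\le C|v\cdot\delta^{l+1}|\,|z_a\pm z_b| .$$

Suppose instead $\tau=|w_a|$. Take $V^{l+1}=ve_a^T$ and $\dot\beta^{l+1}=-\varphi(\mu_a)v$. The same bound then holds with $|z_a-\mu_a|$ as the last factor.

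In both cases, Herbst's bound shows that the last factor has fourth moment at most $C\tau^4$. Hence $E\dot f^2\le C\tau^2$. Q.E.D.

### 4.3 Complexity of computing the natural gradient

Let $p$ be the number of weights, and write $|y|_A^2=y^TAy$.

**Corollary 2** *Consider an erf network without thresholds, with symmetric input, satisfying (A1)–(A3), in which no hidden neuron has a zero outgoing weight vector. Let a vector $g$ and $0<\varepsilon<1$ be given. From independent samples of $x$, one can compute $y$ such that*

$$|y-A^{-1}g|_A\le\varepsilon|A^{-1}g|_A$$

*with probability at least $0.9$. The computation stores $O(p)$ numbers and uses $O(p^2\varepsilon^{-2}\log(2/\varepsilon))$ arithmetic operations.*

Forming and inverting $A$ by conventional methods needs $O(p^2)$ storage and $O(p^3)$ operations.

*Proof.* Since $m_l\kappa^{-2}\le|W^l|^2\le\kappa^2m_{l-1}$, we have $m_l^2\le Cp$. By (4), $E|S_l^{-1/2}\delta^l|^4\le Cm_l^2$. By Chebyshev's inequality, $Cp$ samples give estimates $\hat S_l$ of all the $S_l$ within a factor of two, with probability $0.95$. On this event, $\hat K=\bigoplus_l\hat S_l\otimes I\asymp A$.

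Start at $y=0$. For each new input, compute $\chi=\partial f/\partial\theta$ and update

$$y^+=y+\eta\hat K^{-1}(g-\chi\chi^Ty).$$

The blocks of $\chi$ are $\delta^lh^{(l-1)T}$. Thus each update costs $O(p)$, once $\hat S_l^{-1}$ and $\hat K^{-1}g$ have been computed.

The quantity $\chi^TA^{-1}\chi$ is a sum of $p$ squares of layered polynomials with unit second moment. So (4) gives $E[(\chi^Ty)^2\chi^TA^{-1}\chi]\le Cp|y|_A^2$. With $y_*=A^{-1}g$, it follows that

$$E|y^+-y_*|_{\hat K}^2\le(1-c\eta+Cp\eta^2)|y-y_*|_{\hat K}^2+Cp\eta^2|y_*|_A^2 .$$

Take $\eta=c'\varepsilon^2/p$ with $c'$ small, run $C\eta^{-1}\log(2/\varepsilon)$ steps, and apply Markov's inequality. Q.E.D.

## 5 Conclusions

For erf and GELU perceptrons of fixed depth under (A1) and (A2), a condition on single neurons and pairs controls the Fisher information matrix at every width. Under this condition, one matrix per layer represents it within constant factors. For the erf networks of Theorem 3(b), the condition is also necessary for a bounded Cramér-Rao bound.

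The proof gives no estimate of the constants, and they may deteriorate rapidly with the depth. It uses the fact that the activation is entire, so it does not cover tanh or ReLU. The results concern the local geometry of the model and do not imply global convergence of learning.

## 6 Appendix

In Appendices 3–5, constants may depend on the fixed sequence or functions under consideration, but not on $\nu$ or $r$.

**Appendix 1** *Proof of Lemma 1:*

By the Leibniz rule, multiplying a polynomial by one variable of value $\xi$ multiplies $\rho$ by at most $|\xi|+\deg+1$. The activities with $q\ge1$ are bounded. Applying a constant matrix multiplies $\rho$ by at most its spectral norm. The polynomial $D_l\Psi$ is obtained from $\partial_l\Psi$ by a bounded number of sums, such componentwise multiplications, and such matrices. This proves (a).

For (b), write

$$D^k-D_{\le l}^k=\sum_{i<k}D^i(D-D_{\le l})D_{\le l}^{k-1-i}.$$

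Now use (a) and the fact that $\partial_{l'}$ commutes with $D_{\le l}$ for $l'>l$.

By (3), $|\partial\rho|\le\rho$. The activity vectors involved are $C$-Lipschitz in $x$. Hence $\log\rho$ is $C$-Lipschitz, and Herbst's bound gives (c). Q.E.D.

**Appendix 2** *Proof of Lemma 2:*

By Lemma 1, $y$, $\nabla y$ and $\nabla^2y$ have second moments at most $C$. Let $\mathcal L=\operatorname{Tr}\nabla^2-\nabla U\cdot\nabla$. All the functions below grow at most polynomially, so we may integrate by parts. The integrated Bochner identity [4] gives

$$E|\mathcal Ly|^2\le E|\nabla^2y|^2+\kappa E|\nabla y|^2\le C .$$

For $s=(\varepsilon^2+|y|^2)^{1/2}$,

$$\mathcal Ls=\frac{y\cdot\mathcal Ly+|\nabla y|^2}{s}-\frac{|y^T\nabla y|^2}{s^3}\ge-|\mathcal Ly|+\frac{\varepsilon^2|\nabla y|^2}{s^3}.$$

Since $E\mathcal Ls=0$, we obtain (a).

The entropy inequality states that $E[g^2X]\le\operatorname{Ent}(g^2)+Eg^2\log Ee^X$. Apply it to each scalar component of $y_a$, with $X=\log(1/\eta)1_{\Omega_a}$, for which $Ee^X\le2$. Summing and using (A1) gives (b).

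For (c), apply (b) to $\Omega_a=\{|y_a|>\varepsilon\}$ and then let $\varepsilon\to0$. Q.E.D.

**Appendix 3** *Proof of Lemma 3:*

The gradient in question is $y^0$, where

$$y^\ell=w,\qquad y^{k-1}=v^{k-1}+W^{kT}(d^k\odot y^k).$$

Fix $\varepsilon>0$. We may pass to subsequences. We construct finitely many approximating recursions, called branches, of the form

$$\tilde y^\ell=w,\qquad \tilde y^{k-1}=v^{k-1}+W^{kT}(1_{I_k}\odot d^k\odot\tilde y^k+o^k). \tag{9}$$

Here $I_k$ is a deterministic set and $o^k$ is a bounded deterministic vector. As in Appendix 1, $\rho(\tilde y^k)\le C$ everywhere.

Suppose that $B$ branches have been built down to layer $k$. For each branch, arrange the numbers $\pi_a=E(\tilde y_a^k)^2$ in decreasing order, padded with zeros. Pass to a subsequence along which each term converges. The limits are summable. So we can choose a fixed $N$ and a sequence $N_\nu\to\infty$ such that, eventually,

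$$\sum_{N<a\le N_\nu}\pi_a\le\varepsilon^2/B,\qquad\text{and}\qquad N_\nu\|w\|_\infty^2\to0 .$$

Put $I_k=\{a>N_\nu\}$. The first $N$ coordinates of $d^k\odot\tilde y^k$ lie in a fixed ball. Let $o^k$ range over a fixed finite $\varepsilon$-net of this ball. Each choice gives a new branch.

For each $x$, follow the nearest net point at every layer. Each step makes an error of at most $\varepsilon$ on the first $N$ coordinates. The discarded middle coordinates have mean square at most $C\varepsilon^2$, even when summed over all branches. Errors propagate through bounded matrices, so

$$E\min_{\text{branches}}|y^0-\tilde y^0|\le C\varepsilon. \tag{10}$$

Now fix a branch. Differentiating (9) gives

$$\|\nabla\tilde y^0\|\le C\sum_k\max_{a\in I_k}|\tilde y_a^k| .$$

On $I_k$ we have $\pi_a\le C/N_\nu$. By Lemma 2(c) and the Poincaré inequality, $\operatorname{Var}|\tilde y^0|\to0$.

The polynomial $\tilde y^0$ is layered. When $a_k\in I_k$ for all $k$, the coefficient of $d_{a_\ell}\cdots d_{a_1}$ in it is

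$$(w)_{a_\ell}\,W^\ell_{a_\ell a_{\ell-1}}\cdots W^2_{a_2a_1}\,W^{1T}e_{a_1}.$$

Every row has norm at least $1/\kappa$. So the squared norms of these vectors, summed over all paths, total at least $\kappa^{-2\ell-2}$. Every row and column has norm at most $\kappa$. So the paths through any one neuron contribute at most $\kappa^{2\ell}\|w\|_\infty^2$. The paths excluded by the sets $I_k$ therefore contribute $o(1)$, and eventually $\rho(\tilde y^0)^2\ge\frac12\kappa^{-2\ell-2}$.

Theorem 1 now gives $\Pr\{|\tilde y^0|>3c_*\}\ge1/2$, with $c_*$ depending only on $\kappa$ and $\ell$. Since the variance tends to zero, $\Pr\{|\tilde y^0|\le2c_*\}\to0$. There are finitely many branches, so (10) gives

$$\limsup\Pr\{|y^0|\le c_*\}\le C\varepsilon/c_*$$

along the chosen subsequence. The argument applies to every subsequence and every $\varepsilon$, with $C$ independent of $\varepsilon$. Q.E.D.

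**Appendix 4** *Proof of Lemma 4:*

*Classical facts.* "Nearly all $r$" means all large $r$ outside a set of finite logarithmic measure. Let $k\ge0$, and let $f,g$ be scalar entire functions. We use the following facts, in which $T$ and $m$ are Nevanlinna's functions.

**(F1)** If $f/g$ is entire and $f,g$ have height at most $k$, then so does $f/g$. This follows from $T(r,f/g)\le T(r,f)+T(r,g)+O(1)$ and $T(r,\cdot)\le\log^+M(r,\cdot)\le3T(2r,\cdot)$ [10].

**(F2)** If $f\not\equiv0$ has height at most $k+1$ and $fg$ has height at most $k$, then $f'g$ has height at most $k$. Indeed, $T(r,f'g)\le T(r,fg)+m(r,f'/f)$. The lemma on the logarithmic derivative gives $m(r,f'/f)=O(\log^+T(2r,f)+\log r)$ [10].

**(F3)** If $M(r,f)\ge e^r$ for large $r$ and $f\circ g$ has height at most $k$, then $g$ has height at most $k-1$. This follows from the Pólya-Clunie inequality $M(r,f\circ g)\ge M(\frac18M(r/2,g)-|g(0)|,f)$, valid for nonconstant $g$ and large $r$ [6].

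**(F4)** If $g$ is nonconstant, then for nearly all $r$ we have $M(r,g')\le M(r,g)^2$, and some $t$ with $|t|=r$ satisfies $g(t)=(\mathrm i+o(1))M(r,g)$. This is elementary for polynomials. For other $g$ it is part of Wiman-Valiron theory [11].

**(F5)** If $g\not\equiv0$ has height at most $k$, then for large $r$, $|t_0|\le r$ and $0<\epsilon<1$,

$$\log\max_{|t-t_0|\le\epsilon}|g(t)|\ge-\exp_{k-1}(r^C)\log(r/\epsilon).$$

To see this, apply the three-circles theorem about $t_0$ with radii $\epsilon,2r,4r$. The middle disc contains the unit disc.

*Notation.* Let $\mathbb F_k$ be the field of quotients of entire functions of height at most $k$. It is closed under differentiation. Put $\Gamma=\Phi-\frac12$ for erf and $\Gamma=\Phi$ for GELU. Then $(\varphi,\varphi',\varphi'')$ equals, respectively,

$$(2\Gamma,\ 2\gamma,\ -2z\gamma)\qquad\text{or}\qquad(z\Gamma,\ \Gamma+z\gamma,\ (2-z^2)\gamma). \tag{11}$$

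Write this as $\varphi^{(q)}=\mathsf p_q\Gamma+\mathsf r_q\gamma$, with polynomials $\mathsf p_q,\mathsf r_q$.

For any set $I$ of limit neurons of one layer, (5) gives

$$\bigl|\Delta\varphi^{(q)}(z)-\Delta\varphi^{(q)}(z)_I\bigr|\le C|\Delta z|\exp\Bigl(\sup_{a\notin I}|\Delta z_a|^2\Bigr). \tag{12}$$

This is immediate for finite $I$, and it follows for general $I$ by exhaustion.

Let $\mathcal F$ be the set of driven neurons of layer $l_0+k$, and write $z=z^{l_0+k}$. We prove the following statements by induction on $k$.

**(Z1)** $\Delta z$ has height at most $k$. The function $\sup_{a\notin\mathcal F}|\Delta z_a|$ has height at most $k-1$, and is zero if $k=0$.

**(Z2)** For each $a\in\mathcal F$ and each $C$, $M(r,z_a)\ge\exp_{k-1}(r^C)$ for nearly all $r$.

**(Z3)** For distinct $a,b\in\mathcal F$, the function $z_a^2-z_b^2$ does not have height at most $k-1$.

**(Z4)** For each nonempty $I\subset\mathcal F$ and $\eta>0$, there is a finite $H\subset I$ such that $M(r,\Delta z_{I\setminus H})\le\eta M(r,\Delta z_I)$ for nearly all $r$.

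*Step 1: the case $k=0$.* If all coordinates of a vector $\Delta z$ vanish, Taylor's formula gives $\Delta\varphi^{(q)}(z)=\varphi^{(q+1)}(z(0))\odot\Delta z$ exactly in the ultraproduct. Apply this successively to the layers below $l_0$, where $u\cdot g_a=0$. All their increments are linear in $t$, and so is $\Delta z^{l_0}$. This proves (a), (Z1), (Z2) and (Z4) for $k=0$. The polynomials $z_a\pm z_b$ are nonzero and not both constant, which proves (Z3).

In the remaining steps we assume (Z1)–(Z4) for $k$.

*Step 2: finite independence.* We show that $1$, $\Gamma(z_a)$ and $\gamma(z_a)$, for $a\in\mathcal F$, are linearly independent over $\mathbb F_k$. This is the classical shortest-relation argument of differential algebra; compare [14].

The functions $1$ and $\gamma(z_a)$ have logarithmic derivatives in $\mathbb F_k$. By (F1), (F3), (Z2) and (Z3), no quotient of two of them lies in $\mathbb F_k$. Suppose $\sum_iy_i=0$ is a shortest relation among nonzero $\mathbb F_k$-multiples of them. Then

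$$\sum_i(y_i'/y_i-y_1'/y_1)\,y_i=0$$

is shorter, so all $y_i/y_1$ are constant. This is a contradiction.

Next take a relation involving the fewest $\Gamma(z_a)$, but at least one. Normalize one of its terms to $\Gamma(z_a)+\zeta\gamma(z_a)$. The differentiated relation involves fewer of the functions $\Gamma(z_b)$, and hence none. By the preceding paragraph it is trivial. Thus $\Gamma(z_a)+\zeta\gamma(z_a)$ is a constant $c$, and

$$\zeta=\frac{c-\Gamma}{\gamma}\circ z_a .$$

The entire function $(c-\Gamma)/\gamma$ grows like $e^{r^2/2}$ in at least one real direction. Now (F1) and (F3) contradict (Z2). This proves the independence, and (11) then gives (b).

*Step 3: finitely many terms dominate.* Let $F$ be as in (6), without assuming that it vanishes. Put

$$I=\{a\in\mathcal F:F_a\not\equiv0\},\qquad M=M(r,\Delta z_I).$$

Suppose $I$ is nonempty. We claim that for some finite $H\subset I$, some $c>0$ and nearly all $r$,

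$$M\Bigl(r,\sum_{a\in H}F_a\Bigr)\ge e^{2cM^2},\qquad M\Bigl(r,F-\sum_{a\in H}F_a\Bigr)\le e^{cM^2}. \tag{13}$$

This implies (c).

By (Z2), every fixed function of height at most $k$ is at most $e^M$ on $|t|\le r$, for nearly all $r$. Also $M\ge c'r$, since $\Delta z_I$ is nonconstant. By (Z4) with $\eta=1/2$, there are a finite $H_0\subset I$ and $c_0>0$ such that

$$\max_{a\in H_0}M(r,z_a)\ge c_0M$$

for nearly all $r$. Put $c=c_0^2/8$. Choose $H\supset H_0$ by (Z4), with $\eta^2<c$.

For the second inequality of (13), we split the vectors $\Delta\varphi^{(q)}(z)$ into four parts.

- The part orthogonal to the driven coordinates has height at most $k$, by (12) and (Z1).
- The coordinates in $I\setminus H$ have norm at most $C|\Delta z|e^{\eta^2M^2}$, by (5).
- The contribution of the coordinates in $H$ differs from $\sum_HF_a$ by a function of height at most $k$.
- For $a\in\mathcal F\setminus I$, Step 2 gives $\sum_q\mathsf p_q(z_a)T_qe_a=\sum_q\mathsf r_q(z_a)T_qe_a=0$. So, without changing $F$, we may replace $\Delta\varphi^{(q)}(z_a)$ by $\Gamma(z_a(0))\Delta\mathsf p_q(z_a)+\gamma(z_a(0))\Delta\mathsf r_q(z_a)$. By (11), this is $O(|\Delta z_a|+|\Delta z_a|^2)$ uniformly in $a$. These coordinates thus contribute a function of height at most $k$.

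The total is at most $e^{O(M)+\eta^2M^2}\le e^{cM^2}$.

For the first inequality, fix $a\in H_0$. Choose a scalar component $Y$ of $\sum_HF_b$ in which the term $F_a$ is nonzero. Its $b$-th term lies in the space

$$N_b=\mathbb F_k\Gamma(z_b)+\mathbb F_k\gamma(z_b).$$

If $y'/y\in\mathbb F_k$, the operator $d/dt-y'/y$ preserves each $N_b$ and each $\mathbb F_k\gamma(z_b)$. It annihilates only constant multiples of $y$.

We apply such operators successively. First take $y$ to be the current coefficient of $\Gamma(z_b)$, for each $b$ in turn, until all these coefficients vanish. Then take $y$ to be the current $b$-th term, for each $b\ne a$ in turn. Zero choices of $y$ are skipped. By Step 2, the $a$-th term is never annihilated. Clearing denominators gives

$$\chi\,\gamma(z_a)=\sum_{i=0}^N\chi_iY^{(i)}, \tag{14}$$

where $\chi\not\equiv0$ and the $\chi_i$ are entire of height at most $k$.

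For nearly all $r$, choose $a\in H_0$ with $M(r,z_a)\ge c_0M$, and choose a point $t_1$ as in (F4) for $z_a$. Put $\epsilon=M^{-2}$. Take the disc of radius $2\epsilon$ that is internally tangent to $|t|=r$ at $t_1$. On this disc, $z_a=z_a(t_1)+O(1)$ by (F4). Hence

$$|\gamma(z_a)|\ge e^{c_0^2M^2/3}.$$

By (F5) and (Z2), the concentric disc of radius $\epsilon$ contains a point where $\log|\chi|\ge-M\log(rM^2)=-o(M^2)$. At that point, Cauchy's estimate gives $|Y^{(i)}|\le i!\,M^{2i}M(r,Y)$. Equation (14) now yields

$$M(r,Y)\ge e^{(c_0^2/3-o(1))M^2}.$$

This proves (13).

*Step 4: the next layer.* Its potentials satisfy $\Delta z^+=W\Delta\varphi(z)$. By (5), $\Delta z^+$ and all $\Delta\varphi^{(q)}(z)$ have height at most $k+1$. This proves (a) for $k+1$. An undriven neuron has no weight from $\mathcal F$, so (12) gives (Z1).

For a driven neuron $b$, apply (13) to $F=\Delta z_b^+$. The set $I$ is nonempty, and we get $M(r,z_b^+)\ge e^M$ for nearly all $r$. This proves (Z2).

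For a nonempty set $I^+$ of driven neurons, apply (13) to $F=\Delta z^+_{I^+}$. The dominant part $\sum_HF_a$ takes its values in a fixed finite-dimensional subspace of $\ell^2(I^+)$. Choose a finite $H^+$ such that $|v_{I^+\setminus H^+}|\le\frac\eta2|v|$ on this subspace. Then (13) gives (Z4).

Finally, let $a,b$ be distinct driven neurons of the next layer. Let $f,g$ be the two functions $z_a^+\pm z_b^+$, ordered so that

$$f=f(0)+\omega\cdot\Delta\varphi(z)\qquad\text{with }\omega_i\ne0\text{ for some }i\in\mathcal F .$$

By hypothesis, $fg\not\equiv0$. Suppose that $fg$ has height at most $k$. By (F2), so does $f'g$. We have

$$f'=\omega\cdot\bigl(z'\odot\varphi'(z(0))\bigr)+(\omega\odot z')\cdot\Delta\varphi'(z).$$

Hence the zero function $F=(fg)f'-(f'g)f$ has the form (6), with

$$F_i=\omega_i\bigl[fg\,z_i'\,\varphi'(z_i)-f'g\,\varphi(z_i)\bigr].$$

By (b), $F_i\not\equiv0$. This contradicts (c) and proves (Z3). Q.E.D.

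**Appendix 5** *Proof of Theorem 1:*

We use induction on $L$ and, for fixed $L$, on the degree of $\Psi$, which is at most $L+1$. Degree zero is trivial.

If the assertion fails, there is a sequence of input laws, networks and layered polynomials for which the events

$$\Omega_\nu=\{|\Psi|\le\rho(\Psi)/\nu\}$$

have probabilities bounded below. Normalize so that $\bar\rho=1$. By Lemma 1(c), each moment of $\rho(\Psi)$ and of $1/\rho(\Psi)$ is bounded. Call a random quantity $X$ *negligible* if $1_{\Omega_\nu}|X|\to0$ in probability.

*Step 1: reduction to one layer.* The polynomial $\Psi$ is negligible. By Lemmas 1(a) and 2(a), applied repeatedly, so is every $D^k\Psi$.

We show, for $l=L,\dots,0$ in turn, that $\rho(\partial_l\Psi)$ is negligible. By (3), $\rho(\Psi)$ is then negligible, which is a contradiction. It suffices to show that $\partial_l\Psi$ is negligible, since it is layered and of smaller degree.

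When we reach layer $l$, Lemma 1(b) shows that every $D_{\le l}^k\Psi$ is negligible. This settles $l=0$, and in particular the case $L=0$.

For $l\ge1$, put

$$P_a=\frac{\partial\Psi}{\partial h_a},\qquad Q_a=\frac{\partial\Psi}{\partial d_a},\qquad X_a=|P_a|^2+|Q_a|^2\qquad(a\in l).$$

Suppose that $\sum_aX_a$ is not negligible. Along a subsequence, there are $\eta>0$, $k_\nu\to\infty$, $\varepsilon_\nu\to0$, and events $\Omega'_\nu$ of probability at least $\eta$, on which

$$\sum_aX_a\ge\eta,\qquad\rho(\Psi)\le C,\qquad\sum_{k\le k_\nu}|D_{\le l}^{k+1}\Psi|^2\le\varepsilon_\nu^2. \tag{15}$$

*Step 2: choice of a neuron.* From now on, all neurons belong to layers $1,\dots,l$. Let $N(a,b)$ be the sum of $E(\nabla z_a\cdot\nabla z_b)^2$ and the square of the weight joining $a$ and $b$, if there is one. The matrix with rows $\nabla z_b$ has bounded spectral norm. So the symmetric matrix $N$ has row sums at most a constant $C_0$. Put

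$$\bar N=\sum_{k\ge0}(N/2C_0)^k .$$

This matrix is symmetric, has row sums at most 2, and satisfies

$$\bar N(j,j)\ge1,\qquad\bar N(j,b)\ge\bar N(j,a)N(a,b)/2C_0. \tag{16}$$

For each point $x$, form the polynomials $\Psi_b=\nabla z_b(x)\cdot D_{\le l}\Psi$, treating $\nabla z_b(x)$ as a constant vector. At the activities produced by $x$, evaluate

$$R_a=\rho(P_a)^2+\rho(Q_a)^2+\sum_b\bar N(a,b)\rho(\Psi_b)^2,$$

$$Y_a=\sum_b\bar N(a,b)\sum_{k\le k_\nu}|D_{\le l}^k\Psi_b|^2 .$$

By (15) and Lemma 1(a), we have $\sum_aR_a\le C$ and $\sum_aY_a\le C\varepsilon_\nu^2$ on $\Omega'_\nu$.

For a large constant $\Lambda$, let $\mathcal G_a$ be the part of $\Omega'_\nu$ on which

$$R_a<\Lambda X_a,\qquad Y_a\le\varepsilon_\nu X_a. \tag{17}$$

At each point of $\Omega'_\nu$, the neurons violating (17) contribute at most $C/\Lambda+C\varepsilon_\nu\le\eta/2$ to $\sum_aX_a$. Hence $\sum_aE[X_a1_{\mathcal G_a}]\ge\eta^2/2$. By Lemma 2(b), there are deterministic neurons $j=j_\nu\in l$ and a constant $\eta'>0$ with $\Pr(\mathcal G_j)\ge\eta'$.

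*Step 3: choice of a point.* Let $\mathcal S$ be the set of limit neurons $b$ with $\lim\bar N(j,b)>0$. It is countable and contains $j$. By (16), it contains $b$ whenever $\lim N(a,b)>0$ for some $a\in\mathcal S$. In particular, it is closed under nonzero limit weights in both directions.

Starting from $j$, descend through the hidden layers along nonzero limit weights for as long as possible. We reach $i\in\mathcal S$ in a layer $l_0$, where either $l_0=1$ or $\lim\|w_i\|_\infty=0$.

We can choose $x_\nu\in\mathcal G_j$ with the following limit properties, where $g_a=\lim\nabla z_a(x_\nu)$.

1. For $a\in\mathcal S$, the value $z_a(0)$ is finite. For distinct $a,b\in\mathcal S$ in one layer, $z_a(0)\ne\pm z_b(0)$.
2. If $a\in\mathcal S$ and $b\notin\mathcal S$, then $g_a\cdot g_b=0$.
3. The vector $g_i$ has positive distance from the closed span of the $g_b$ with $b\in\mathcal S$ below layer $l_0$.

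To justify this, we express the properties through countably many events of high probability.

For property 1, Herbst's bound shows that $z_a$ is tight. The function $z_a\pm z_b$ is a layered polynomial of depth less than $L$, and (A3) gives $E\rho(z_a\pm z_b)^2\ge\kappa^{-2}$. By the induction hypothesis and Lemma 1(c), $1/|z_a\pm z_b|$ is tight as well.

For property 2, the polynomial $(\nabla z_a\cdot\nabla z_b)_b$ has bounded $\rho$, as in Appendix 1. Fix $a\in\mathcal S$ and an integer $k\ge1$. By Lemma 2(c), for small enough $\epsilon>0$, the event

$$\max_{b:\,N(a,b)\le\epsilon}|\nabla z_a\cdot\nabla z_b|\le1/k$$

has probability as close to one as we wish.

Property 3 follows from (A3) if $l_0=1$. If $l_0>1$, apply Lemma 3 with $\ell=l_0-1$. For each finite rational combination of the lower $\nabla z_b$, $b\in\mathcal S$, the distance from $\nabla z_i$ exceeds $c_*$ with limit probability one.

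Enumerate all these events. Choose their thresholds so that the $k$-th fails with limit probability less than $\eta'2^{-k-1}$. For each $\nu$, choose $x_\nu$ in $\mathcal G_j$ and in the first $k$ events, with $k\le\nu$ as large as possible. These values of $k$ tend to infinity along the ultrafilter. Thus properties 1–3 hold.

*Step 4: choice of a line.* Let $u\ne0$ be the component of $g_i$ orthogonal to the closed span in property 3. It lies in the closed span of $\{g_b:b\in\mathcal S\}$. By property 2, it is orthogonal to $g_b$ for every limit neuron below $l_0$.

Property 2 and the closure of $\mathcal S$ also show that every driven neuron belongs to $\mathcal S$. Since $u\cdot g_i=|u|^2>0$, the neuron $i$ is driven, and hence so is $j$. By property 1, Lemma 4 applies with $k=l-l_0$.

*Step 5: the contradiction.* Fix the activities above layer $l$ at their values at $x_\nu$, and divide $\Psi$ by $X_j(x_\nu)^{1/2}$. At $x_\nu$, we now have

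$$|P_j|^2+|Q_j|^2=1. \tag{18}$$

By (17), $\rho(P_j)$ and $\rho(Q_j)$ are bounded there. For each $b\in\mathcal S$, $\rho(\Psi_b)$ is bounded there along the ultrafilter, and every $D_{\le l}^k\Psi_b$ tends to zero.

Consider $F(t)=\lim\Psi_b(x_\nu+tu_\nu)$. The polynomial $\Psi_b$ is affine in $(\varphi(z^l),\varphi'(z^l),\varphi''(z^l))$. Expand it about the activities at $x_\nu$. The bound on $\rho(\Psi_b)$ and Lemma 4(a) show that $F$ has the form (6), with coefficients of height at most $l-l_0$. All Taylor coefficients of $F$ vanish, so $F\equiv0$. By Lemma 4(c), $F_j\equiv0$.

The terms of $\Psi_b$ that contain an activity of $j$ make up exactly the derivative of $P_jh_j+Q_jd_j$ in the direction $\nabla z_b(x_\nu)$. Therefore

$$g_b\cdot\lim\nabla(P_jh_j+Q_jd_j)(x_\nu+tu_\nu)=0\qquad(b\in\mathcal S,\ t\in\mathbb C).$$

For fixed $t$, the gradients here are bounded in norm. This follows from Taylor's formula in the activities, Lemma 1(a), (5) and the finiteness of $z_j(0)$. The identity thus extends to the closed span of the $g_b$, which contains $u$.

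It follows that $P_j\varphi(z_j)+Q_j\varphi'(z_j)$ is constant along the limit line. On this line, $P_j$ and $Q_j$ have height at most $l-l_0$. By Lemma 4(b), applied to each component, they vanish identically. This contradicts (18). Q.E.D.
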